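# Short Proofs of the Bounds for Partitioning a Rectangle with Interior Points

Claude

*Autonomous unpublished manuscript*

*Abstract:* A rectangle containing $n$ points is to be divided into rectangles by segments of least total length, so that every point lies on a segment. Gonzalez and Zheng showed that the optimum can be approximated within a factor $3+\sqrt3$ in $O(n^2)$ time, and within a factor $3$ in $O(n^4)$ time. We give short, self-contained proofs of both results. The first is proved for their own divide-and-conquer algorithm, by a single induction. The second is obtained with a different and simpler algorithm, a recurrence over guillotine cuts restricted by about $\sqrt n$ vertical lines.

*Keywords:* Approximation algorithms, rectangular partitions, guillotine cuts.

## *Introduction.*

Dividing a region into rectangles with segments of small total length is a problem that comes from VLSI routing. Lingas, Pinter, Rivest and Shamir [LPRS] solved it in polynomial time for rectilinear polygons without holes. It becomes NP-hard when the segments must cover prescribed points.

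An instance of the *RG-P problem* is a rectangle $R$ with a set $P$ of $n$ points in its interior. The points may share coordinates. A *feasible partition* is a finite set $E$ of nonoverlapping horizontal and vertical *edges* dividing $R$ into rectangles, called *cells*, none of which has a point of $P$ in its interior. We write $L(E)$ for its total length and $E_{opt}$ for a shortest feasible partition. The earlier results closest to ours are listed below; [GZ4] is a survey.

| Method | Bound | Time | Source |
|---|---|---|---|
| divide and conquer (PARTITION) | $3+\sqrt3$ | $O(n^2)$ | [GZ1] |
| divide and conquer with midline cuts | $4$ | $O(n\log n)$ | [GRZ] |
| problem transformation (TRANS) | $3$ | $O(n^4)$ | [GZ1], [GZ3] |
| optimal guillotine partition | $2$ | $O(n^5)$ | [DPS], [GRSZ] |
| optimal guillotine partition | $1.75$ | $O(n^5)$ | [GZ2] |

The simplest earlier proofs known to us are those of [GRZ] and [GRSZ]. Neither analyzes PARTITION, and neither gives the bound 3 in $O(n^4)$ time. We prove both bounds of Gonzalez and Zheng [GZ1], with their running times.

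Section III treats PARTITION. The original analysis defines a recursive lower bound with eight cases, and compares it separately with the optimum and with the output. We keep the carry function of [GZ1], but write it as a capped width plus a capped height. The first term is subadditive, and the second is handled by one short inequality. The recursive lower bound and the distinction between regular and irregular rectangles are then unnecessary. Part of the same argument also proves the bound of [GRZ].

Section IV treats the bound 3. The original route, given in full in [GZ3], uses a scanning procedure, an extension of the algorithm of [LPRS], a seven-part structural lemma and a rectangle-by-rectangle analysis. We replace these by one recurrence and two short lemmas, and make no claim about TRANS itself. The charging argument adapts that of [GRSZ]. The new ingredient is a restriction on vertical cuts that saves a factor $n$ in time and costs at most two extra crossings of a cell at each height.

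## *II. Preliminaries.*

A *box* is an axis-parallel rectangle in $R$. It is *empty* if its interior contains no point of $P$. A *cut* of a box is a horizontal or vertical segment dividing it into two boxes. Running times count arithmetic operations and comparisons.

Fix $E_{opt}$. From now on, "cell" means a cell of $E_{opt}$. For a set $S$, let $OPT(S)$ be the length of the part of $E_{opt}$ in $S$. For a box $B$, we let $OPT(B)$ count only its interior.

A *slab* of $B$ consists of the interior points of $B$ whose abscissas lie in a given interval. A cell is *tall* for $B$ if its $y$-range contains that of $B$. We use the following standard observation.

*Lemma 2.1:* If no tall cell meets the interior of a slab of width $g$, then the horizontal edges of $E_{opt}$ have length at least $g$ in that slab.

*Proof:* Every vertical line through the interior of the slab that avoids the vertical edges must pass from one cell to another inside $B$. It therefore meets a horizontal edge there. ∎

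## *III. The Divide-and-Conquer Algorithm.*

Put $\rho=1+\sqrt3$ and $c=\rho+2=3+\sqrt3$. We need two facts about these constants:

$$1-2/\rho=3-\rho,\qquad c\,(1-2/\rho)=3-\sqrt3>1 .$$

Here is the algorithm of [GZ1] in geometric terms. It starts with $B=R$.

*Algorithm PARTITION*($B$)

If $B$ is empty, stop. Otherwise rotate it so that its width $X$ is at least its height $Y$, and take one of the following steps.

* *Central step.* If some point inside $B$ is farther than $X/\rho$ from both vertical sides, cut vertically through a point nearest to the vertical midline.
* *Outer step.* Otherwise, cut vertically through the rightmost point of the left half and through the leftmost point of the right half, whichever exist.

Then apply the algorithm to each resulting part.

An outer step with two cuts is the compound cut of [GZ1]; its middle part is empty. All other steps are simple cuts.

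Let $A(B)$ be the total length drawn by PARTITION($B$). For a box of any width $X$ and height $Y$, define

$$C(B)=\min\{X,\rho Y\}+\min\{Y,\rho X\}.$$

This is unchanged by rotation, and on nonempty boxes it equals the function CARRY of [GZ1].

*Lemma 3.1:* Every nonempty box $B$ satisfies $A(B)+C(B)\le c\cdot OPT(B)$.

*Proof:* We use induction on the number of points inside $B$. Rotate and scale so that $X=1\ge Y$; then $C(B)=\min\{1,\rho Y\}+Y$.

Suppose the first step makes $k\in\{1,2\}$ cuts and leaves nonempty parts $B_i$ of widths $X_i$. There are at most two such parts, possibly none, and each has fewer points than $B$. Removing their interiors from the interior of $B$ leaves a slab $G$ of width $g=1-\sum X_i$, made up of the cuts and the empty parts. We have $A(B)=kY+\sum A(B_i)$ and $OPT(B)=OPT(G)+\sum OPT(B_i)$. So it suffices to prove

$$(k+1)Y+\min\{1,\rho Y\}\ \le\ \sum C(B_i)+c\cdot OPT(G). \tag{1}$$

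*Case 1: No tall cell meets the interior of $G$.* Then $OPT(G)\ge g$ by Lemma 2.1. Since $\min\{1,\rho Y\}\le\sum\min\{X_i,\rho Y\}+g$, it remains to show that

$$(k+1)Y\ \le\ \sum\min\{Y,\rho X_i\}+(\rho+1)g. \tag{2}$$

In a central step, $k=1$ and both parts are wider than $1/\rho$. Each part, empty or not, thus contributes at least $Y$ to the right side. In an outer step, every $\rho X_i\le1$. Hence $\min\{Y,\rho X_i\}\ge Y\rho X_i$ and $g\ge1-2/\rho=3-\rho$, and the right side is at least

$$Y\big(\rho(1-g)+(\rho+1)g\big)=Y(\rho+g)\ge 3Y .$$

*Case 2: A tall cell meets the interior of $G$.* Each cut passes through a point of $P$, so no tall cell straddles a cut. A side of this cell facing a cut therefore contributes vertical length $Y$ to $OPT(G)$.

If $k=2$, we gain a further $Y/c$ at least. Indeed, either a tall cell lies between the cuts, and both its vertical sides contribute $Y$, or Lemma 2.1 gives horizontal length at least $1-2/\rho>Y/c$ between the cuts. So for either value of $k$,

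$$c\cdot OPT(G)\ge(c+k-1)Y=(k+1)Y+\rho Y,$$

which implies (1). ∎

*Theorem 3.1:* On every RG-P instance, PARTITION finds in $O(n^2)$ time a feasible partition of length at most $(3+\sqrt3)\,L(E_{opt})$.

*Proof:* All final boxes are empty. If $n=0$ nothing is drawn; otherwise apply Lemma 3.1 to $R$. Each step takes $O(n)$ time and covers a new point, so there are at most $n$ steps. ∎

*Remark:* The algorithm of [GRZ] cuts along the midline if both halves are nonempty, and otherwise through a point nearest to the midline. The same proof with $\rho=2$, $c=4$ and $k=1$ gives its bound 4. A cut of the first kind has $g=0$, falls under Case 1, and satisfies (2) with equality. For a cut of the second kind, the computation for an outer step gives $Y(\rho+g)\ge2Y$ in Case 1, and Case 2 is unchanged.

## *IV. An Approximation Algorithm Using Fences.*

Let $n\ge1$ and $q=\lceil\sqrt n\,\rceil$. Sort $P$ by abscissa, breaking ties arbitrarily. The vertical lines through the points of ranks $q,2q,\dots$ are called *fences*. There are at most $q$ fences, and each of the open strips into which they divide $R$ contains fewer than $q$ points. Fences only restrict where we cut; they need not be drawn.

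A box is *wide* if a fence meets its interior, and *narrow* otherwise. Every cut is *legal*, except that **a vertical cut of a wide box must lie on a fence**. A *legal partition* of a box divides it into empty boxes by finitely many successive legal cuts. A legal cut is *canonical* if it lies on a fence or passes through a point of $P$ interior to the box being cut.

*Algorithm FENCE*

Step 1: Compute $F(R)$, and a partition of that length, from the following recurrence, storing each value when it is first computed. If $B$ is empty, $F(B)=0$. Otherwise
$$F(B)=\min_s\ \{L(s)+F(B_1)+F(B_2)\},$$
where $s$ ranges over the canonical cuts of $B$, and $B_1,B_2$ are the resulting parts.

Step 2: Repeat the whole construction with the axes exchanged, and return the shorter of the two partitions.

The recursion ends because each canonical cut lowers the total number of points and fences meeting the interior of the box.

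*Theorem 4.1:* FENCE runs in $O(n^4)$ time.

*Proof:* All sides of the boxes reached have coordinates taken from $P$ or $R$, so the values fit in a table of size $O(n^4)$. There are $O(n^2)$ possible $y$-ranges.

The ancestors of a wide box are wide, so its vertical sides lie on fences or sides of $R$. This allows $O(q^2)$ $x$-ranges, and each such box takes $O(n)$ time. A narrow box lies within one strip. This allows $O(q\cdot q^2)$ $x$-ranges, and each such box takes $O(q)$ time by scanning the points of its strip. The total is $O(n^2(q^2n+q^4))=O(n^4)$. ∎

The usual sliding argument (compare [LPRS]) shows that canonical cuts suffice.

*Lemma 4.1:* Every legal partition of a box $B$ has length at least $F(B)$.

*Proof:* We may assume that $B$ is nonempty. Suppose some horizontal cuts have an ordinate $y$ shared by no point of $P$ inside $B$. Move all cuts at ordinate $y$ together, adjusting the vertical cuts that end on them. Stop on reaching the ordinate of another horizontal cut, of a point inside $B$, or of a horizontal side of $B$. The total length is an affine function of $y$, so one of the two directions does not increase it. Discard any box of height zero, together with the cut that split it off. The final boxes stay empty and no $x$-range changes, so the partition stays legal.

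Each move eliminates one such ordinate; repeat until none remains. If $B$ is narrow, all cuts within it are legal, and we do the same for vertical cuts. The first cut runs across all of $B$, so it is now canonical. Apply induction, along the recursion defining $F$, to its two parts. ∎

*Lemma 4.2:* Let the horizontal and vertical edges of $E_{opt}$ have total lengths $H$ and $V$. Then $R$ has a legal partition of length at most $2H+4V$.

*Proof:* The cells divide any box $B$ into rectangles of positive area, which we call its *pieces*. A piece is *left* if it touches the left side of $B$, and *right* if it touches the right side. Starting from $R$, we cut every box that has more than one piece, as follows.

(a) If some piece has at least half the width of $B$ but not its full height, cut along a horizontal side of that piece that is not on the boundary of $B$.

(b) Otherwise, let $m$ be the largest abscissa reached by a left piece, and make a legal vertical cut as near as possible to $x=m$.

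In (b), every right piece lies in $x\ge m$. For suppose that a left piece and a right piece had $x$-ranges overlapping in more than a point. One of them would have at least half the width of $B$, and hence its full height. Their interiors would then meet, so they would be the same piece, and equal to $B$. In particular, $m$ lies strictly inside the $x$-range of $B$. Thus (b) cuts at $m$ if $B$ is narrow, and otherwise on a fence nearest to $m$ among those meeting the interior of $B$.

Every cut lies on a fence or on the line of an edge of $E_{opt}$, so the process ends. Each final box lies in a cell and is therefore empty.

At least half of every horizontal cut lies on $E_{opt}$. Since cuts do not overlap, the horizontal cuts have total length at most $2H$.

The portions of vertical cuts lying on $E_{opt}$ have total length at most $V$. To bound the rest, fix a cell $Q$ and a height $y$ within it at which there is no horizontal cut. Call a vertical side of $Q$ *internal* if it is not on the boundary of $R$. Suppose the vertical cut of a box $B$ crosses the interior of $Q$ at height $y$. There are three possibilities for the piece $Q\cap B$.

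1. *It is a left piece.* Then $Q$ ends to the right of the cut, but no later than $m$. So the right side of $Q$ is internal, and the cut is not at $m$. The cut therefore lies on a fence nearest to $m$, which must be the rightmost fence meeting the interior of $Q$.
2. *It is a right piece.* Symmetrically, the left side of $Q$ is internal, and the cut lies on the leftmost fence meeting the interior of $Q$.
3. *It is neither.* Then the whole cross-section of $Q$ at height $y$ lies in the interior of $B$. So both sides of $Q$ are internal, and this is the first cut to cross $Q$ at that height.

Each possibility occurs at most once for given $Q$ and $y$. A cell with $j=0,1,2$ internal sides is thus crossed at height $y$ at most $0,1,3$ times respectively, hence at most $3j/2$ times. The internal sides of all cells have total length $2V$. Integrating over $y$, the vertical cuts have length at most $3V$ inside cells, and at most $4V$ in all. ∎

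*Theorem 4.2:* On every RG-P instance, FENCE finds a feasible partition of length at most $3\,L(E_{opt})$.

*Proof:* By Lemmas 4.1 and 4.2, the two runs give lengths at most $2H+4V$ and $4H+2V$. The smaller is at most their average, $3(H+V)$. ∎

Extending edges that span half a box, and charging the other cuts to the sides of the cells they cross, are ideas from the guillotine bound in [GRSZ]. Without fences only the third possibility occurs, and the proof above gives that bound, $2H+2V$. Balancing unequal horizontal and vertical factors by the choice of orientation is a device used in [GZ2].

## *V. Discussion.*

Sections II–IV rely on no outside result. The bounds $4+\sqrt3$ and $4$ stated in [GZ1] for a simple rectilinear polygon with interior points follow by a standard reduction. It uses the theorem of [LPRS] that a shortest rectangular partition of a simple rectilinear polygon with $N$ corners, without holes or points, can be found in $O(N^4)$ time.

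Compute that partition, ignoring the points; its length is at most $L(E_{opt})$. Then run PARTITION or FENCE in each of its rectangles. The restrictions of $E_{opt}$ to the interiors of these rectangles are feasible for them and have total length at most $L(E_{opt})$. The approximation bound therefore increases by one, and the time is $O((N+n)^4)$.

We do not know whether the bound 3 is tight for FENCE, or whether it can be attained in $O(n^2)$ time.

## *VI. References.*

[DPS] Du, D.-Z., L.-Q. Pan and M.-T. Shing, Minimum Edge Length Guillotine Rectangular Partition, Technical Report, Mathematical Sciences Research Institute, Berkeley, 1986.

[GRSZ] Gonzalez, T. F., M. Razzazi, M.-T. Shing and S.-Q. Zheng, On Optimal Guillotine Partitions Approximating Optimal d-Box Partitions, *Computational Geometry* 4 (1994), 1–11.

[GRZ] Gonzalez, T. F., M. Razzazi and S.-Q. Zheng, An Efficient Divide-and-Conquer Approximation Algorithm for Partitioning into d-Boxes, *International Journal of Computational Geometry & Applications* 3 (1993).

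[GZ1] Gonzalez, T. and S.-Q. Zheng, Bounds for Partitioning Rectilinear Polygons, Proc. 1st ACM Symposium on Computational Geometry, 1985.

[GZ2] Gonzalez, T. and S.-Q. Zheng, Improved Bounds for Rectangular and Guillotine Partitions, *Journal of Symbolic Computation* 7 (1989), 591–610.

[GZ3] Gonzalez, T. and S.-Q. Zheng, Approximation Algorithms for Partitioning a Rectangle with Interior Points, *Algorithmica* 5 (1990), 11–42.

[GZ4] Gonzalez, T. F. and S.-Q. Zheng, Minimum-Edge Length Rectangular Partitions, Chapter 54 of *Handbook of Approximation Algorithms and Metaheuristics*, Chapman & Hall/CRC, 2007.

[LPRS] Lingas, A., R. Y. Pinter, R. L. Rivest and A. Shamir, Minimum Edge Length Partitioning of Rectilinear Polygons, Proc. 20th Allerton Conference on Communication, Control, and Computing, 1982, 53–63.
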